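# Limits of betting on nearest neighbour p-values under drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in martingale of Fedorova, Gammerman, Nouretdinov and Vovk tests exchangeability by betting on p-values computed from a ratio of nearest neighbour distances. We ask how much more could be detected by better betting. Our examples are independent, arrive at Poisson times, and have a drifting distribution. We assume bounded continuous densities in dimension at least two, label probabilities bounded away from zero, and a current density bounded by a multiple of the accumulated one. As the arrival rate grows, either the plug-in martingale becomes exponentially large at some time, or no martingale based on the same p-values does.

We then describe the drifts of the second kind. With three or more labels they conserve the conditional entropy of the label in the accumulated data. Conversely, given enough time, they can follow any continuous path of constant conditional entropy arbitrarily closely. With ten labels, the Bayes error can rise in this way from below 14% to above 49%. With two labels, the conserved quantity is the whole distribution of the label noise.

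## 1 Introduction

An on-line test of exchangeability has two parts. A nonconformity measure turns examples into p-values, and a betting strategy turns p-values into a martingale. Fedorova et al. (2012) use a nearest neighbour measure and improve the betting: their plug-in martingale bets with a density estimate built from the earlier p-values. Under stability and consistency assumptions, they show that it competes with every fixed positive continuous betting function.

This leaves room for improvement. A strategy could look for dependence between p-values, or for structure finer than a kernel estimate can resolve. It could even be designed for the true distribution of the data. We show that, for the drifting independent data defined in Section 2, none of this enlarges the set of drifts that produce exponential growth.

We also find what such drifts can do without producing it. The nearest neighbour scores are recomputed at every step, so each example is compared with a moving standard. When there are at least three labels, only one number has to stay fixed, up to an arbitrarily small approximation error.

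### 1.1 Related work

Conformal exchangeability martingales are due to Vovk et al. (2003). Bhattacharyya and Ramdas (2026) analyse conformal p-values after a single change point and obtain optimal detection delays using restarts and learned scores. Our question is which drifts give exponential growth at all when the nonconformity measure is that of Fedorova et al.

The closest work is by Hallberg Szabadváry (2026a, 2026b). He constructs changes that leave the p-values independent and uniform because they preserve the distribution of a *fixed* score. He leaves retrained scores open and suggests that they may be more robust. We treat a retrained score, for which the p-values have no simple joint law. Our conclusions concern exponential growth rates, whereas his are exact.

Several of our tools are classical. The cone argument is from Stone (1977). Exponential limits for nearest neighbour volumes, and their link with entropy, appear in Kozachenko and Leonenko (1987). The difference between two and three labels reflects a fact about proper scoring rules: with three or more outcomes, essentially only the logarithmic rule depends on the realised outcome's probability alone (Shuford et al., 1966; Bernardo, 1979). That many constraints on velocities may impose few constraints on positions is familiar from control theory (Chow, 1939).

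### 1.2 This paper

Section 2 defines the martingales and the drifts. Section 3 finds the best growth rate over all betting strategies and the growth rate of the plug-in martingale. Section 4 describes the drifts for which both rates vanish and gives examples. Section 5 discusses the scope of the results.

## 2 Martingales and drifting data

### 2.1 Nearest neighbour p-values

An example $z=(x,y)$ consists of an object $x\in\mathbb R^d$ and a label $y\in\{1,\dots,K\}$, where $d\ge2$ and $K\ge2$. Its score relative to a bag $D$ of other examples is
$$
\alpha(z,D)=\frac{\min\{|x-x'|:(x',y')\in D,\ y'=y\}}{\min\{|x-x'|:(x',y')\in D,\ y'\ne y\}},
$$
taken to be $1$ if either set is empty. At step $n$, let $\alpha_i$ be the score of $z_i$ relative to the rest of $z_1,\dots,z_n$, and put
$$
p_n=\frac{\#\{i:\alpha_i>\alpha_n\}+\theta_n\#\{i:\alpha_i=\alpha_n\}}{n},
$$
where the $\theta_n$ are independent and uniform on $[0,1]$. We call $\lfloor np_n\rfloor$ the *rank* of $z_n$.

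### 2.2 Martingales

A *betting martingale* is a product $\prod_{i\le n}f_i(p_i)$, where $f_i$ is a probability density on $[0,1]$ chosen after seeing $p_1,\dots,p_{i-1}$. We require only measurability.

The *plug-in martingale* is the one implemented by Fedorova et al. It starts with $f_1=1$. For $n>1$, it takes the Gaussian kernel estimate from the points $-p_i,p_i,2-p_i$ ($i<n$), restricts it to $[0,1]$, and normalises it. The bandwidth $h_n$ follows Silverman's rule. A third of these points lie in $[-1,0]$ and a third in $[1,2]$, so $h_nn^{1/5}$ stays between two positive constants. We use no other property of the bandwidth.

### 2.3 Assumptions

All measures on examples have densities, and $\|\cdot\|$ is the $L^1$ norm. For a finite measure $M$ with density $m$, write
$$
\mu(x)=\sum_y m(x,y),\qquad \eta_M(x,y)=m(x,y)/\mu(x).
$$

A *drift* is a family of distributions $Q_t$, $0<t\le T$, with $T>1$ and $Q_t=Q_1$ for $t\le1$. Its *accumulated distributions* are
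$$
M_t=\frac1t\int_0^tQ_s\,ds .
$$
We require the following of the densities $q_t$ and $m_t$, for some constants $c,C>0$.

1. $q_t(x,y)$ is bounded, continuous in $x$, and continuous in $t$ outside a finite set of times.
2. $q_t\le Cm_t$.
3. $\eta_{M_t}\ge c$ wherever it is defined.

Since $\partial_t(tm_t)=q_t$, the second condition implies that the set $\{m_t>0\}$ does not depend on $t$.

Examples arrive at the times $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $N$. Given these times they are independent, with $z_n\sim Q_{\tau_n}$. We fix the drift and let $N\to\infty$. The value of a martingale at time $t$ is denoted $S(t)$. The function $f_n$ may also depend on $N$, on the drift, and on $\tau_1,\dots,\tau_n$.

We call a drift *invisible* if, for almost every $t$, the variable $\eta_{M_t}(z)$ has the same law under $z\sim Q_t$ as under $z\sim M_t$.

## 3 Growth rates of martingales

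### 3.1 The best rate and the plug-in rate

With $\eta=\eta_{M_t}$, define for $w\ge0$
$$
F_t(w)=\int\frac{1-\eta}{1-\eta+w\eta}\,dM_t,\qquad
G_t(w)=\int\frac{1-\eta}{1-\eta+w\eta}\,dQ_t .
$$
Both decrease strictly from $1$ to $0$. The equation $\rho_t(F_t(w))=G_t'(w)/F_t'(w)$ defines a continuous probability density $\rho_t\le C$ on $(0,1)$. Put
$$
\bar\rho_t=\frac1t\int_0^t\rho_s\,ds,\qquad \mathrm{KL}(\rho)=\int_0^1\rho\log\rho .
$$

**Theorem 1.** *For every drift satisfying the assumptions of Section 2.3:*

*(a) Every betting martingale satisfies*
$$
\sup_{t\le T}\log S(t)\le N\int_0^T\mathrm{KL}(\rho_t)\,dt+o_P(N),
$$
*and the integral cannot be replaced by a smaller number.*

*(b) For each $t\le T$, the plug-in martingale satisfies*
$$
\log S(t)=Nt\,\mathrm{KL}(\bar\rho_t)+o_P(N).
$$

*(c) If the drift is invisible, the integral in (a) is zero. Otherwise $\mathrm{KL}(\bar\rho_t)>0$ for some $t$.*

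Thus better betting can raise the exponent, but it cannot create exponential growth where the plug-in martingale never has any.

The main difficulty is in (a). Given the past *examples*, the next rank should not be expected to look uniform, because the gaps between the current scores are uneven. We must show that the past *p-values* do not reveal which ranks correspond to large gaps. We first handle all scales coarser than a single rank, and then the scale of a single rank.

### 3.2 The p-value given the past examples

Fix $t$, drop it from the notation, and put $\lambda=Nt$. The examples before time $t$ form a Poisson process $D$ with intensity $\lambda M$. Let $z\sim Q$ be a new example, and let $\pi^D$ be the conditional density of its p-value given $D$.

We use two standard facts (Last and Penrose, 2017, Chapters 4 and 18). The Mecke formula states that, for $g\ge0$,
$$
\mathbf E\sum_{z\in D}g(z,D\setminus z)=\lambda\int\mathbf E\,g(z,D)\,M(dz),
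$$
and likewise for ordered pairs of distinct points, with $\lambda^2$ and $M\times M$. The Poincaré inequality states that, for square-integrable $g(D)$,
$$
\operatorname{Var}g(D)\le\lambda\int\mathbf E\bigl(g(D\cup z)-g(D)\bigr)^2M(dz).
$$

**Lemma 1.** *For a fixed example $z'$, let $\Gamma(z')$ count the members of $D$ whose scores change when $z'$ is added, and let $V(z')=M\{z:\alpha(z,D\cup z')\ne\alpha(z,D)\}$. Then $\mathbf E\,\Gamma(z')^2$ and $\lambda^2\mathbf E\,V(z')^2$ are bounded in terms of $d,K,c$.*

*Proof.* Partition $\mathbb R^d$ into finitely many cones with apex $x'$ and angular diameter less than $\pi/3$. If $x,x''$ lie in one cone and $0<|x''-x'|\le|x-x'|$, then $|x-x''|<|x-x'|$.

Sweep each cone outwards until members of $D$ with all $K$ labels have appeared, or the cone is exhausted. Adding $z'$ cannot change the score of an example beyond the swept part. More than $j$ members of $D$ are swept with probability at most $K(1-c)^j$. The swept $\mu$-mass exceeds $u/\lambda$ with probability at most $Ke^{-cu}$. Sum over the cones. ∎

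**Lemma 2.** *$\mathbf E\int(\pi^D)^2$ is bounded in terms of $d,K,c,C$.*

*Proof.* Always $\pi^D\le|D|+1$, so we may assume $\lambda\ge1$. Call a bag *proper* if each label occurs in it at least twice. The scores in a proper bag are almost surely distinct, since a tie is a nontrivial polynomial equation in the objects. The events that $D$ is improper or that $|D|>2\lambda$ have exponentially small probability and contribute $O(1)$.

For proper $D$, the integral equals $|D|+1$ times the conditional probability that two independent new examples, added separately, get the same rank. Since $Q\le CM$, it suffices to show that this coincidence has probability $O(1/\lambda)$ for examples drawn from $M$.

By the Mecke formula, $\lambda^2$ times that probability is the expected number of ordered pairs $z,z'\in D$ for which $D\setminus\{z,z'\}$ is proper and the rank of $z$ in $D\setminus z'$ equals that of $z'$ in $D\setminus z$. Let $\Gamma_z$ count the scores changed by deleting $z$. There are at most $2\sum_z\Gamma_z$ pairs in which deleting one member changes the other's score. In every other counted pair, the ranks in $D$ differ by at most $2\max(\Gamma_z,\Gamma_{z'})+2$. So the count is at most $\sum_z(10\Gamma_z+8)$, whose mean is $O(\lambda)$ by Lemma 1. ∎

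**Lemma 3.** *If $\lambda\to\infty$ and $\ell=o(\lambda)$, then*
$$
\mathbf E\sum_{j=1}^{\ell}\Bigl|\int_{(j-1)/\ell}^{j/\ell}(\pi^D-\rho)\Bigr|\to0 .
$$
*Moreover, the conditional law of $\alpha(z,D)$ given $D$ converges weakly, in probability, to a fixed law with bounded density.*

*Proof.* Fix $(x,y)$ with $\mu(x)>0$. Consider the balls around $x$ that reach the nearest example labelled $y$ and the nearest example labelled otherwise. Their volumes are independent. By continuity of $m$, the densities of $\lambda$ times these volumes converge pointwise to exponential densities with rates $\mu\eta$ and $\mu(1-\eta)$. By Scheffé's lemma, $\alpha((x,y),D)^d$ converges in total variation to the law with survival function $(1-\eta)/(1-\eta+w\eta)$.

Put $U(z,D)=F(\alpha(z,D)^d)$. Its law converges in total variation to the uniform law if $z\sim M$, and to the law with density $\rho$ if $z\sim Q$.

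Choose $k$ with $\ell=o(k)$ and $k=o(\lambda)$, and divide $[0,1]$ into equal bins $B_1,\dots,B_k$. Put
$$
a_j=Q\{z:U(z,D)\in B_j\},\qquad b_j=\lambda^{-1}\#\{z\in D:U(z,D\setminus z)\in B_j\}.
$$
Adding $z'$ changes these two vectors, in $\ell^1$ norm, by at most $2CV(z')$ and $(2\Gamma(z')+1)/\lambda$. The Poincaré inequality gives $\sum_j(\operatorname{Var}a_j+\operatorname{Var}b_j)=O(1/\lambda)$. The $\ell^1$ fluctuations therefore have mean $O(\sqrt{k/\lambda})$. Together with the convergence in total variation, this gives
$$
\epsilon:=\sum_j\Bigl|a_j-\int_{B_j}\rho\Bigr|+\sum_j\Bigl|b_j-\frac1k\Bigr|\to0\quad\text{in probability.}
$$
The second assertion follows, since $|G'(w)|=O((1+w)^{-2})$. We may now normalise $b_j$ by $|D|$ instead of $\lambda$, and still $\epsilon\to0$.

Let $\Xi$ be the nondecreasing piecewise linear map of $[0,1]$ onto itself that takes $B_j$ to an interval of length $b_j$. Then $\|\Xi'-1\|\le\epsilon$. If $U(z,D)\in B_j$, the p-value of $z$ is within $(\Gamma(z)+1)/|D|$ of $\Xi(B_j)$. This distance is less than $1/(2k)$ with probability tending to one.

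Call $j$ *bad* if $b_j<1/(2k)$, or if $\Xi(B_j)$ is within $1/(2k)$ of a multiple of $1/\ell$. There are at most $2k\epsilon+4(\ell+1)$ bad indices, so their total $a$-mass tends to zero. Hence, uniformly over functions $g$ bounded by $1$ and constant on the $\ell$ intervals in the statement,
$$
\int g\pi^D=\int g(\Xi(u))\rho(u)\,du+o_P(1).
$$
On the other hand, $\int g\rho=\int g(\Xi(u))\rho(\Xi(u))\Xi'(u)\,du$. The two integrals over $u$ differ by $o_P(1)$ uniformly in $g$, because $\rho$ is bounded and continuous and $\|\Xi'-1\|\le\epsilon$. Take the supremum over $g$. It is at most $2$, so it also tends to zero in mean. ∎

### 3.3 The p-value given the past p-values

For an example arriving at time $t$, let $R$ be its rank. Let $\mathcal H$ be the list of all earlier arrival times and p-values.

**Lemma 4.** *If $t$ is outside the finite set in assumption 1, then*
$$
\epsilon_N:=\mathbf E\sum_{r\in\mathbb Z}\bigl|\mathbf P(R=r\mid\mathcal H)-\mathbf P(R=r+1\mid\mathcal H)\bigr|\to0 .
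$$

The idea is that an arrival can be moved so that its own score stays fixed while a neighbour's score changes. For the $i$th most recent arrival, there is a chance of order $1/i$ that such a move changes $R$ by one and changes no earlier p-value. Since $\sum1/i$ diverges, $R$ contains many fair coins that the bettor has not seen.

*Proof.* Fix $L$. Until the last step, $o(1)$ refers to $N\to\infty$ with $L$ fixed.

*Step 1: recent examples do not interact.* Now let $D$ consist of the *old* examples, those arriving before $t-L/N$. Its intensity is $(1+O(L/N))\lambda M$, so its law is within $o(1)$ in total variation of the law in Section 3.2. Let $z_0$ be the current example. Number the remaining, *recent*, examples backwards in time as $z_1,z_2,\dots$. Their number is Poisson with mean $L$. By continuity at $t$, we may take them to be independent draws from $Q$, at a cost of $o(1)$ in total variation.

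Put $a_i=\alpha(z_i,D)$. Let $\Delta_i(u)$ be the change in the number of old scores exceeding $u$ when $z_i$ alone is added to $D$. With probability $1-o(1)$, the rank of every $z_k$ on its arrival is
$$
\#\{\text{scores in }D\text{ exceeding }a_k\}+\sum_{i\ge k}\Delta_i(a_k)+\#\{i>k:a_i>a_k\}.\tag{1}
$$
To see this, draw around each example $z$ the smallest ball containing members of $D\setminus z$ with all labels. Only an arrival inside this ball can change the score of $z$. Its $\mu$-mass exceeds $u/\lambda$ with probability at most $Ke^{-cu}$. So some $z_i$ falls in the ball of another with probability $O(L^2/\lambda)$. By the Mecke formula, the same bound holds for two of them falling in the ball of one old example. Outside these events, (1) holds for proper $D$.

The number $\epsilon_N$ is the $L^1$ distance between the laws of $(\mathcal H,R)$ and $(\mathcal H,R+1)$. We may therefore take (1) as the definition of these ranks, changing $\epsilon_N$ by $o(1)$.

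*Step 2: some arrivals have a free coordinate.* Fix $b_*>0$. For points $v,v'$ at distance $1$, consider the map
$$
x\mapsto(a,b)=\left(\frac{|x-v|}{|x-v'|},\ \frac{|x-v|}{|v-v'|}\right).
$$
Since $d\ge2$, we can choose $x_*$ with $|x_*-v|=b_*$ and $x_*-v$ perpendicular to $v'-v$. The map is a submersion at $x_*$. Take a neighbourhood $O$ of $x_*$ on which $|x-v'|>1$ and $|x-v|<b_*+1$. The image of Lebesgue measure on $O$ dominates a positive multiple of Lebesgue measure on a bounded open rectangle $I'\times I$ with $b_*\in I$.

Choose a label $y$ and a fixed ball on which $q_t(\cdot,y)$ and all the $m_1(\cdot,y')$ are bounded below. Measure lengths in units of $N^{-1/d}$ and put $r_0=4b_*+10$. The fixed ball contains order $N$ disjoint balls of radius $r_0+1$. Call one of them *good* if both of the following hold.

- Within distance $r_0$ of its centre there are exactly two old examples, $(v,y)$ and $(v',y')$. They satisfy $y'\ne y$ and $1\le|v-v'|\le2$, and $v$ is within distance $1$ of the centre.
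- Every point of the concentric sphere of radius $r_0$ is within distance $1$ of two old examples of each label.

These events are independent for different balls. Their probabilities are bounded below, because in these units each label's intensity is bounded above and below. So with probability $1-o(1)$ there are at least $c_1N$ good balls, for some $c_1>0$.

In a good ball, place a similar copy of $O$ relative to $v,v'$, and add an example $(x,y)$ with $x$ in this copy. Then $x$ is within $2b_*+3$ of the centre. Its two relevant neighbours are $v$ and $v'$, so its score is $a$. The score of $(v,y)$ becomes $b$. The score of $(v',y')$ is unchanged, since $|x-v'|>|v-v'|$. Any other old example, at distance $r\ge r_0$ from the centre, has neighbours of all labels within $r-r_0+1$. These are closer to it than $x$, so its score is unchanged too.

In the original units, each copy of $O$ has volume of order $1/N$. Hence $Q$ has a component of mass $\beta>0$, with $\beta$ independent of $N$ and $L$, under which the choice of good ball, $a$ and $b$ are independent and $b$ is uniform on $I$. Generate each recent example from this component with probability $\beta$, and call it *special* in that case. Otherwise generate it from the remainder of $Q$. For a special example,
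$$
\Delta_i(u)=\mathbf 1\{b_i>u\}-\mathbf 1\{\text{old score of its }v\text{ exceeds }u\}.
$$
The $b_i$ are independent of each other and of all the other quantities in (1).

*Step 3: unseen coins.* Suppose $a_0\in I$, and put
$$
\delta_i=\min\bigl\{\operatorname{dist}(a_0,\partial I),\ |a_1-a_0|,\dots,|a_i-a_0|\bigr\}.
$$
Call a special index $i$ *hidden* if $|b_i-a_0|<\delta_i$, and let $J$ be the number of hidden indices.

The value $b_i$ enters (1) only through comparisons with $a_0,\dots,a_i$. For hidden $i$, reflecting $b_i$ about $a_0$ reverses the first comparison and preserves the others. Condition on the old history, the arrival times, the $\theta_n$, and all quantities in (1) except the signs of $b_i-a_0$ for hidden $i$. This determines $\mathcal H$, and it leaves $R$ equal to a constant plus a $\mathrm{Binomial}(J,1/2)$ variable. The $L^1$ distance between this law and its unit shift is twice its largest atom, hence at most $2/\sqrt{J+1}$. So the event $a_0\in I$, or any part of it determined by $a_0$, contributes at most
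$$
\mathbf E\,\frac{2\cdot\mathbf 1\{a_0\in I\}}{\sqrt{J+1}}+o(1)\tag{2}
$$
to $\epsilon_N$.

*Step 4: there are many coins.* Before the $b_i$ are drawn, $J$ is conditionally a sum of independent indicators with mean $(2/|I|)\sum_{i\text{ special}}\delta_i$.

Let $j_0=\lfloor\log_2(L/2)\rfloor$. There are at least $2^{j_0}$ recent examples with probability tending to one as $L\to\infty$. By the last assertion of Lemma 3, for $\zeta>0$ and $j\le j_0$,
$$
\mathbf P\bigl(a_0\in I,\ \delta_{2^j}<\zeta2^{-j}\bigr)\le C'\zeta+o(1),
$$
where $C'$ does not depend on $j$, $L$ or $\zeta$. By Markov's inequality, outside an event of probability $2C'\zeta+o(1)$, the condition $a_0\in I$ implies $\delta_{2^j}\ge\zeta2^{-j}$ for at least half of these $j$. By the law of large numbers, all but $O_P(1)$ of the blocks $(2^{j-1},2^j]$ contain at least $\beta2^{j-2}$ special indices. A block with both properties contributes at least $\beta\zeta/4$ to the sum.

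Let $N\to\infty$, then $L\to\infty$, then $\zeta\to0$. The conditional mean of $J$, and hence $J$, tends to infinity in probability on $\{a_0\in I\}$. So (2) tends to zero. Finally, by Lemma 3, $a_0$ lies with arbitrarily high probability in a compact subset of $(0,\infty)$, and finitely many intervals $I$ cover that subset. ∎

### 3.4 Proof of Theorem 1

Let $\pi$ be the conditional density, given $\mathcal H$, of the p-value at time $t$. If that example is the $n$th, then $\pi$ is a step function with values $n\mathbf P(R=r\mid\mathcal H)$. By Lemma 4 its variation is $O_P(N\epsilon_N)$. Take $\ell=\lceil N\sqrt{\epsilon_N}+\sqrt N\rceil=o(N)$. Averaging $\pi$ over $\ell$ equal bins changes it in $L^1$ by at most its variation divided by $\ell$, which is $o_P(1)$.

Since $\pi=\mathbf E(\pi^D\mid\mathcal H)$, Lemmas 2 and 3 and Jensen's inequality now give $\mathbf E\|\pi-\rho_t\|\to0$ and $\mathbf E\int\pi^2=O(1)$. Write $\pi_n$ for this conditional density at the $n$th arrival. The Mecke formula in time and dominated convergence give
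$$
\mathbf E\sum_{\tau_n\le T}\|\pi_n-\rho_{\tau_n}\|=o(N),\qquad \mathbf E\sum_{\tau_n\le T}\int\pi_n^2=O(N).\tag{3}
$$
Let $g_n$ be uniformly bounded functions chosen with the same information as $f_n$. Then (3) and Doob's inequality give
$$
\sup_{t\le T}\Bigl|\sum_{\tau_n\le t}\Bigl(g_n(p_n)-\int g_n\rho_{\tau_n}\Bigr)\Bigr|=o_P(N).\tag{4}
$$

*Part (a).* Let $g_n$ be $\log f_n$ truncated to $[-A,A]$. Then $\int e^{g_n}\le1+e^{-A}$, so non-negativity of the Kullback–Leibler divergence gives $\int g_n\rho_{\tau_n}\le\mathrm{KL}(\rho_{\tau_n})+e^{-A}$. Also $(\log f_n-A)_+^2\le e^{-A}f_n$, so (3) and the Cauchy–Schwarz inequality give
$$
\mathbf E\sum_{\tau_n\le T}(\log f_n(p_n)-A)_+=O(e^{-A/2}N).\tag{5}
$$
Combine (4), (5) and the law of large numbers for the arrival times, and let $A\to\infty$. This proves the bound. By (4), the choice $f_n=(1-\zeta)\rho_{\tau_n}+\zeta$ attains it up to $O(\zeta)N$.

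*Part (b).* Divide $[0,1]$ into $k=\lfloor\sqrt N\rfloor$ equal bins $B$. Then
$$
\sum_B\sup_{u\le T}\Bigl|\#\{n:\tau_n\le u,\ p_n\in B\}-Nu\int_B\bar\rho_u\Bigr|=o_P(N).
$$
Indeed, replacing $\pi_n$ by $\rho_{\tau_n}$ costs $o(N)$ by (3), and the martingale fluctuations total $O(\sqrt{kN})$ in mean by Doob's inequality.

Moving p-values within their bins changes the kernel estimate by $O(1/(kh_n))=o(1)$ in $L^1$. Smoothing with the reflected kernel is an $L^1$ contraction. It converges to the identity uniformly on the compact set $\{\bar\rho_u\}$, and the normalising factor tends to one. Hence $\|f_n-\bar\rho_{\tau_n}\|\to0$ in probability, uniformly over $\tau_n\in[s,T]$, for each $s>0$.

Since $1/T\le\bar\rho_u\le C$, equation (4) gives, for all large $A$,
$$
\frac1N\sum_{\tau_n\le t}g_n(p_n)\to\int_0^t\!\!\int_0^1\rho_u\log\bar\rho_u\,dp\,du=t\,\mathrm{KL}(\bar\rho_t)
$$
in probability. The equality follows by differentiating in $t$.

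The upper truncation is controlled by (5). For the lower truncation, consider indices $n\in(\nu,2\nu]$ and divide $[0,1]$ into $r=\lceil\nu^{1/5}\rceil$ equal cells. Always $\log f_n\ge-O(\nu^{2/5})$. If $j\ge1$ earlier p-values lie in the cell of $p_n$, then $f_n(p_n)\ge c'jr/\nu$ for a constant $c'>0$. Each pair of a cell and a count $j$ occurs at most once, and $\sum_{j\ge1}(\log(x/j))_+\le x$. Therefore
$$
\sum_{\nu<n\le2\nu}(-A-\log f_n(p_n))_+=O(\nu^{3/5}+e^{-A}\nu).
$$
Sum over dyadic $\nu$ and let $A\to\infty$.

*Part (c).* We have $\bar\rho_t=1$ for all $t$ if and only if $\rho_t=1$, that is $F_t=G_t$, for almost all $t$. Up to sign, the Taylor coefficients of $F_t$ and $G_t$ at zero are the moments of the bounded variable $\eta/(1-\eta)$ under $M_t$ and $Q_t$. So $F_t=G_t$ if and only if the two laws of $\eta$ agree. ∎

## 4 Invisible drifts

### 4.1 The conserved quantity

The conditional entropy of the label is $H(M)=-\int\log\eta_M\,dM$. Define
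$$
\Phi(M)=\begin{cases}H(M),&K\ge3,\\[2pt] \text{the image of }M\text{ under }\min(\eta_M,1-\eta_M),&K=2.\end{cases}
$$

**Theorem 2.** *(a) In an invisible drift, $\Phi(M_t)$ does not depend on $t$.*

*(b) Let $(P_s)_{0\le s\le1}$ be an $L^1$-continuous path of distributions with $\Phi(P_s)$ constant, and let $\varepsilon>0$. There are a horizon $T$, an invisible drift with smooth compactly supported densities, and a nondecreasing map $s(\cdot)$ of $(0,T]$ onto $[0,1]$ such that, for all $t$,*
$$
\|Q_t-P_{s(t)}\|<\varepsilon,\qquad\|M_t-P_{s(t)}\|<\varepsilon .
$$

Invisibility imposes infinitely many equations at each moment. The theorem says that for $K\ge3$ they restrict the path, up to approximation, through a single number. The path is followed approximately, but the drift is exactly invisible. In the construction most of the data follow the prescribed path. A small remainder is deformed in a way that cancels their effect on the p-values.

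For a differentiable family of finite measures $M_s$, define its *signal* by
$$
\sigma_s(\varphi)=\sum_y\int\varphi(\eta_{M_s}(x,y))\,\partial_sm_s(x,y)\,dx .
$$
Since $t\,\partial_tm_t=q_t-m_t$, a drift is invisible exactly when the signal of $(M_t)$ vanishes for almost all $t$. Both the signal and $\Phi$ are additive over measures whose objects occupy disjoint sets.

Suppose the label probabilities are bounded below and $|\partial_sm_s|\le\Lambda m_s$ for some $\Lambda$. Differentiating under the integral gives
$$
\frac d{ds}H(M_s)=-\sigma_s(\log).\tag{6}
$$
For $K=2$ and smooth $\psi$ with $\psi(u)=\psi(1-u)$, it gives
$$
\frac d{ds}\int\psi(\eta_{M_s})\,dM_s=\sigma_s\bigl(\psi+(1-u)\psi'\bigr).\tag{7}
$$

Call a family $(M_s)_{0\le s\le1}$ *regular* if:

- its density is smooth in $(s,x)$ and supported in a fixed compact set;
- its total mass is constant;
- its label probabilities are bounded away from zero, and $|\partial_sm_s|\le\Lambda m_s$ for some $\Lambda$;
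- its signal has a density $\sigma_s(u)$ that is smooth in $(s,u)$ and supported in a fixed compact subinterval of $(0,1)$.

We need two lemmas.

**Lemma 5.** *Let $(B_s)$ be regular, with constant $\Phi$ and signal $\sigma_s$. For any $\zeta>0$ and any open cube, there is a regular family of mass $\zeta$, with objects in that cube, whose signal is $-\sigma_s$.*

*Proof.* Put $j_s(u)=u^{-1}\int_0^u\sigma_s$. Since the mass is constant, $j_s$ is supported in a fixed interval $[\kappa,1-\kappa]$ with $\kappa>0$. Integration by parts gives
$$
\sigma_s(\varphi)=-\int u\varphi'(u)j_s(u)\,du.\tag{8}
$$

We first describe a general deformation. Let $\Omega$ be an open set carrying smooth positive label probabilities $\eta_y(u)$. Let $\mathbf j_s$ be a smooth vector field supported in a fixed compact subset of $\Omega$. Choose a smooth $\chi\ge0$ of integral $\zeta$, compactly supported in $\Omega$ and positive on that subset. Let $\Theta_s$ be the flow of $\mathbf j_s/\chi$, and put
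$$
w_s(x,y)=(\chi\eta_y)(\Theta_sx)\,\det\nabla\Theta_s(x).
$$
This density has mass $\zeta$ and label probabilities $\eta_y(\Theta_sx)$. Also
$$
\partial_sw_s(x,y)=\operatorname{div}(\eta_y\mathbf j_s)(\Theta_sx)\,\det\nabla\Theta_s(x),
$$
so $|\partial_sw_s|\le\Lambda w_s$ for some $\Lambda$. Changing variables and integrating by parts, we find that its signal is
$$
-\sum_y\int_\Omega\eta_y\,\varphi'(\eta_y)\,\nabla\eta_y\cdot\mathbf j_s\,du.\tag{9}
$$

*Case $K\ge3$.* By (6) and (8), $\int j_s=0$. Let $\Omega=\{u_1,u_2>0,\ u_1+u_2<1\}$. Set $\eta_1=u_1$ and $\eta_2=u_2$, and share $1-u_1-u_2$ equally among the other labels. Take a smooth probability density $\gamma$ supported in $[\kappa/4,\kappa/2]$, and put
$$
\mathbf j_s(u)=j_s(u_1)\gamma(u_2)\,(-1,1).
$$
Then (9) equals
$$
\iint\bigl(u_1\varphi'(u_1)-u_2\varphi'(u_2)\bigr)j_s(u_1)\gamma(u_2)\,du_1\,du_2 .
$$
The second term vanishes because $\int j_s=0$, and the first is $-\sigma_s(\varphi)$.

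*Case $K=2$.* By (7) and (8), $\int u(1-u)\psi''(u)j_s(u)\,du=0$ for all smooth symmetric $\psi$. Hence $j_s(1-u)=-j_s(u)$. Take $\Omega=(0,1)$, $(\eta_1,\eta_2)=(u,1-u)$ and $\mathbf j_s=-j_s/2$. Then (9) equals
$$
\frac12\int\bigl(u\varphi'(u)-(1-u)\varphi'(1-u)\bigr)j_s(u)\,du=-\sigma_s(\varphi).
$$

In both cases, multiply $w_s$ by a fixed smooth compactly supported density in any remaining coordinates, and map it affinely into the cube. This does not change the signal. ∎

**Lemma 6.** *The path in Theorem 2(b) is a uniform $L^1$ limit of regular families with constant $\Phi$.*

*Proof.* We use a continuity property. For a function $\psi$ on the probability simplex, consider the functional $M\mapsto\int\psi(\eta_M(x,\cdot))\mu(x)\,dx$. If $\psi$ is Lipschitz, so is its homogeneous extension of degree one, and the functional is Lipschitz in $L^1$. By uniform approximation of $\psi$, the entropy $H$ is uniformly continuous on distributions.

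Fix a small $\zeta>0$ and put $\kappa=\zeta/(2K)$. Fix a smooth probability density $b(\xi)$ with compact support in $(-1,1)^d$, even in $\xi_1$ and within $\zeta$ of the uniform density. Fix nonzero numbers $e_1,\dots,e_K\in[-1/2,1/2]$ with sum zero.

The path is compact in $L^1$. So for any $\delta\in(0,\zeta)$ it is uniformly within $\delta$ of a path of histograms $\hat P_s$ on finitely many disjoint cubes. We can arrange that cube $i$ has mass $\lambda_i(s)>0$ and label probabilities $\eta_{iy}(s)$, all smooth in $s$.

Give each cube affine coordinates $\xi\in(-1,1)^d$. Define $B'_s$ to have, on cube $i$, object density $\lambda_i(s)b(\xi)$ and label probabilities
$$
(1-K\kappa)\eta_{iy}(s)+\kappa(1+e_y\xi_1).\tag{10}
$$
Then $\|B'_s-P_s\|\le3\zeta$. Each function (10) lies in $[\kappa/2,1-\kappa/2]$ and is an invertible affine function of $\xi_1$. So the signal has a smooth density, and $(B'_s)$ is regular. It remains to make $\Phi$ exactly constant.

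*Case $K\ge3$.* The smooth function $h(s)=H(B'_s)-H(B'_0)$ satisfies $|h|\le\omega$, where $\omega>0$ tends to zero with $\zeta$. On two further cubes take fixed distributions $P^-,P^+$ of the form (10), based on a vertex and on the centre of the simplex respectively. For small $\zeta$, we have $g=H(P^+)-H(P^-)\ge1/2$. Then
$$
B_s=B'_s+(3\omega+h(s)/g)P^-+(3\omega-h(s)/g)P^+
$$
is regular, has constant entropy, and is within $3\zeta+6\omega$ of $P_s$.

*Case $K=2$.* Let $\nu_s$ be the average of the densities of $\eta_{B'_s}(x,1)$ and $\eta_{B'_s}(x,2)$ under $B'_s$. This symmetric density determines $\Phi(B'_s)$. By (10),
$$
\nu_s(u)=\int k(u,\eta_{\hat P_s})\,d\hat P_s
$$
for a smooth kernel $k$ that does not depend on $\delta$. Since $b$ is even in $\xi_1$, we have $k(u,a)=k(u,1-a)$. So the same integral for $P_s$ is constant in $s$. The Lipschitz property gives $\sup_u|\nu_s(u)-\nu_0(u)|\le C_\zeta\delta$.

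Fix a smooth symmetric probability density $\chi$, compactly supported in $(0,1)$ and positive on $[\kappa/2,1-\kappa/2]$. Choose $\delta$ so small that $\zeta\chi+\nu_0-\nu_s\ge\zeta\chi/2$. Consider the measure with this object density on $(0,1)$ and label probabilities $(u,1-u)$. It has mass $\zeta$ and signal density $-2u\,\partial_s\nu_s(u)$. Place it in a further cube as in Lemma 5 and add it to $B'_s$. The sum is regular and within $4\zeta$ of $P_s$. Its symmetric density is $\zeta\chi+\nu_0$, so its $\Phi$ is constant. ∎

*Proof of Theorem 2.* Part (a) follows from (6) and (7), since the signal vanishes.

For (b), take a family from Lemma 6, add the family from Lemma 5 in a separate cube, and normalise. This gives a regular family of distributions $\tilde M_s$ with zero signal, uniformly within $\varepsilon/2$ of $P_s$. Let $|\partial_s\tilde m_s|\le\Lambda\tilde m_s$, and assume $\varepsilon<1$.

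Since $\int^\infty dt/t$ diverges, for large $T$ there is a smooth nondecreasing $s(t)$ that equals $0$ for $t\le1$, equals $1$ near $T$, and satisfies $ts'(t)<\varepsilon/(2\Lambda)$. Put
$$
Q_t=\frac d{dt}\bigl(t\tilde M_{s(t)}\bigr).
$$
This measure has mass one, and its density lies between $(1-\varepsilon/2)\tilde m_{s(t)}$ and $(1+\varepsilon/2)\tilde m_{s(t)}$. Its accumulated distribution is $M_t=\tilde M_{s(t)}$. So $(Q_t)$ satisfies the assumptions of Section 2.3, is invisible, and obeys both bounds. ∎

### 4.2 Examples

**Any two distributions with the same $\Phi$.** Such distributions are always joined by a path of the kind required in Theorem 2(b). Injective maps of the objects preserve $\Phi$. The maps $x_1\mapsto-\log(e^{-x_1}+s)$, $0\le s\le1$, move the first distribution $L^1$-continuously into the half-space $x_1<0$. Their mirror images move the second into $x_1>0$. The two resulting distributions have disjoint sets of objects, so $\Phi$ is constant on the segment between them.

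It follows that every $L^1$-continuous functional of $M_t$ conserved by all invisible drifts is a function of $\Phi$.

**Ten labels.** Under $P_0$, let each object have one label with probability $1-e$ and the other nine with probability $e/9$ each. Choose $e\approx0.135$ so that $H(P_0)=\log2$. Under $P_1$, let each object have two labels with probability $1/2$ each, so that $H(P_1)=\log2$ as well.

The Bayes error is $L^1$-continuous. So there is a smooth drift that raises the Bayes error, of both the current and the accumulated distribution, from below 14% to above 49%. By Theorem 1, every betting martingale satisfies $\sup_{t\le T}\log S(t)=o_P(N)$ on this drift.

**Two labels.** Here an invisible drift conserves the Bayes error of $M_t$, but it can reverse the best classifier. Take a bounded continuous object density under which the fractional part of $x_1$ is uniform. For $t\ge1$ let
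$$
\eta_{M_t}(x,1)=\tfrac12+\tfrac13\cos(2\pi x_1-\log t).
$$
For $t>1$, the distribution $Q_t$ adds $\frac13\sin(2\pi x_1-\log t)$ to this label probability. The result stays in $(0,1)$ because $\sqrt2/3<1/2$. The signal vanishes because the sine is orthogonal to every function of the cosine. At $t=e^\pi\approx23$, the two label probabilities in the accumulated distribution have been exchanged at every object.

## 5 Discussion and conclusions

For the drifts considered here, the plug-in martingale already grows exponentially at some time whenever any betting strategy can. Exponential growth on further drifts therefore requires different p-values. With three or more labels, every change in the conditional entropy of the accumulated data is detected, and no other continuous functional has this guarantee unless it is a function of that entropy.

**Remark.** The results concern the exponential scale in fixed dimension. They do not exclude growth of order $e^{o(N)}$ on an invisible drift, so a fixed threshold might still be crossed. The horizon $T$ in Theorem 2 does not depend on $N$, but it depends on the path and on $\varepsilon$ and may be very large. The exact subexponential rate, the shortest possible horizon, and the case $d=1$ are not settled here.
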